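# Matrices with distinct or canonically-ordered rows from a matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider m × n matrices whose rows are vertices of a 0/1 polytope P with edges of bounded Hamming length, such as a matroid polytope. We show that requiring the rows to be distinct increases the extension complexity by a factor polynomial in m and n. We also show that one ordering of each collection of m rows can be chosen so that the convex hull of the chosen matrices obeys the same bound. In particular, the all-different polytope is compact, and the symmetry among m spanning trees can be broken completely by a linear program of polynomial size. With the lexicographic order, three spanning trees already require size exponential in a power of n.

## 1 Introduction

Suppose that a problem asks for m solutions of a combinatorial model, stored as the rows $x_1,\dots,x_m$ of an $m\times n$ matrix $x$. If the rows play different roles, we may want them to be distinct. If they are interchangeable, we may want to keep only one of their rearrangements. We study the cost of these two requirements in terms of the extension complexity $\operatorname{xc}(\cdot)$, the least number of inequalities in an extended formulation. We set $\operatorname{xc}(\varnothing)=0$.

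When the rows are arbitrary binary vectors, the first requirement defines the all-different polytope of [17]. Linear optimization over it takes polynomial time, even if each row is restricted to the vertices of a tractable 0/1 polytope [5]. As noted in [4], no compact extended formulation was known.

The second requirement is usually met by sorting the rows in the lexicographic order $\prec$. For binary rows this gives the full orbitope [16], which has a compact extended formulation [14]. The same holds for rows in $\{0,\dots,u\}^n$ [4]. These formulations come from dynamic programs that use the absence of constraints within a row. Representatives other than the lexicographic ones are studied in [3] from the viewpoint of computational complexity.

Here we allow the rows to be constrained. Call a nonempty 0/1 polytope *ℓ-short*, for an integer $\ell\ge1$, if the endpoints of each of its edges differ in at most ℓ coordinates. The cube is 1-short. Products of simplices and all matroid base polytopes are 2-short [12]. For an ℓ-short polytope $P\subseteq\mathbb R^n$ and matrices with rows in $\operatorname{vert}(P)$, we prove the bound

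$$(2mn)^{\mathcal O(\ell)}\,(\operatorname{xc}(P)+1)$$

on the extension complexity of

- the convex hull of the matrices with distinct rows (Theorem 10), and
- the convex hull of a suitable set containing exactly one row permutation of each matrix (Theorem 14).

Both polytopes are therefore compact for spanning trees, by [18], and for bases of regular matroids, by [6]. The lexicographic order cannot give the second result. For three spanning trees of the complete graph $K_\nu$ it leads to extension complexity $2^{\Omega(\sqrt\nu)}$, however the edges are numbered (Theorem 15).

**Remark 1.** *If P has at least m vertices, then P is the convex hull of the m row projections of either polytope. Thus, for fixed ℓ, these polytopes are compact if and only if P is. The exponents in our bounds are large, and the formulations use hash functions obtained by the probabilistic method. We claim no polynomial bound for polytopes with long edges, such as bipartite matching polytopes.*

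Our plan is to label the vertices of P by a few hash functions, so that any m rows get distinct labels under one of them. Perfect hash families were used earlier in [15] to formulate matchings and cycles of small cardinality. The difficulty here is to describe the convex hull of the vertices with a given label. This is done in Sections 2 and 3.

We rely on two known constructions. The first is disjunctive programming [7], in the form used for branched polyhedral systems [14].

**Proposition 2.** *Let $B\subseteq[0,1]^E$ be a 0/1 polytope and let $K_e\subseteq\mathbb R^d$, $e\in E$, be nonempty polytopes. Then*

$$\operatorname{conv}\bigcup_{\sigma\in\operatorname{vert}(B)}\ \sum_{e:\,\sigma_e=1}K_e=\Big\{\sum_e Y_e:\ \lambda\in B,\ Y_e\in\lambda_eK_e\Big\},$$

*and this polytope has extension complexity at most $\operatorname{xc}(B)+\sum_e\operatorname{xc}(K_e)$.*

*Proof.* The right-hand side is convex and contains each sum on the left. For the other inclusion, write $Y_e=\lambda_ey_e$ with $y_e\in K_e$ and decompose λ into vertices of B. The condition $Y_e\in\lambda_eK_e$ is expressed by homogenizing a formulation of $K_e$. □

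When B is a simplex, this gives the convex hull of a union.

The second construction is due to Fiorini, Huynh and Weltge [11]. Let φ be a Boolean formula built from literals with ∧ and ∨, and let $|\varphi|$ be its number of leaves. Given a polytope $Q\subseteq[0,1]^n$, replace each literal by the face of Q on which it holds, each ∧ by intersection, and each ∨ by the convex hull of the union. Call the result $\varphi(Q)$.

**Proposition 3.** *The polytope $\varphi(Q)\subseteq Q$ contains every binary point of Q that satisfies φ, and $\operatorname{xc}(\varphi(Q))\le|\varphi|\operatorname{xc}(Q)$. If $w\in\{0,1\}^n$ and $\varphi(w)=0$, then*

$$\varphi(Q)\subseteq\operatorname{conv}\bigcup_{t=1}^n\{y\in Q:\ y_t=1-w_t\}.$$

*Proof.* The first sentence is [11, Propositions 2 and 3]. The inclusion holds for a literal that is false at w. It follows in general by induction, since a false conjunction has a false operand and a false disjunction has only false operands. □

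## 2 Properties of short polytopes

Throughout this section, $P\subseteq[0,1]^n$ is ℓ-short. We study inequalities that are violated by few vertices of P.

The first step is randomized pipage rounding [1], analyzed with a concave estimator as in [13].

**Proposition 4.** *For each $y\in P$ there is a random vertex ξ of P with mean y such that*

$$\mathbb E\prod_{t=1}^n\psi_t(\xi_t)^{1/\ell}\le\prod_{t=1}^n\psi_t(y_t)^{1/\ell}$$

*for all affine functions $\psi_t:[0,1]\to\mathbb R_+$.*

*Proof.* We use induction on the dimension of the smallest face containing y. If y is a vertex, take $\xi=y$. Otherwise, the line through y parallel to an edge of that face meets the face in a segment. Its endpoints $y',y''$ lie in smaller faces, and $y=\theta y'+(1-\theta)y''$ for some $\theta\in(0,1)$. Let ξ be the random vertex of $y'$ with probability θ, and that of $y''$ otherwise.

At most ℓ coordinates vary along the segment. Hence the product in the statement is, on the segment, a nonnegative constant times a geometric mean of ℓ nonnegative affine functions. It is therefore concave there, and the inequality follows. □

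Fix an integer $k\ge1$ and put

$$N=3kn,\qquad \Lambda=\ln N>1,\qquad H_0=20\ell\Lambda.$$

In the rest of the section, f is an affine function that is negative on at most k vertices of P and has minimum −1 over P, attained at a vertex z.

Let $\eta(u)=u\ln(1/u)$, with $\eta(0)=0$, and let $H(y)=\sum_t(\eta(y_t)+\eta(1-y_t))$. For matroids, H is related to the number of bases in [2]. We need a bound in terms of k.

**Proposition 5.** *If $y\in P$ and $f(y)\le1$, then $H(y)\le H_0$.*

*Proof.* The point $(3z+y)/4$ has $f\le-1/2$, and by concavity its entropy is at least $H(y)/4$. It thus suffices to show that $f(y)\le-1/2$ implies $H(y)\le5\ell\Lambda$.

Let μ be the distribution given by Proposition 4 for such a y, and let L be the set of vertices where $f<0$. Markov's inequality applied to $f+1$ gives $\mu(L)\ge1/2$. For binary v, let $\pi(v)=\prod_ty_t^{v_t}(1-y_t)^{1-v_t}$. Choosing $\psi_t(v_t)=1$ and $\psi_t(1-v_t)=0$ shows that $\mu(v)\le\pi(v)^{1/\ell}$.

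Now let $\rho=1/\Lambda$ and $\tau=\sum_t\big(1-y_t^{1+\rho}-(1-y_t)^{1+\rho}\big)$. Choosing $\psi_t(1)=y_t^\rho$ and $\psi_t(0)=(1-y_t)^\rho$ yields

$$\sum_v\mu(v)^{1+\rho}\le\mathbb E\,\pi(\xi)^{\rho/\ell}\le\prod_t\big(y_t^{1+\rho}+(1-y_t)^{1+\rho}\big)^{1/\ell}\le e^{-\tau/\ell}.$$

By convexity, the left-hand side is at least $\mu(L)^{1+\rho}k^{-\rho}\ge\frac12(2k)^{-\rho}\ge e^{-2}$. Hence $\tau\le2\ell$.

Finally, every $u\in[0,1]$ satisfies

$$\eta(u)\le2\Lambda\,u(1-u^\rho)+\Lambda/N.$$

For $u\ge1/N$ this follows from $1-e^{-a}\ge a/2$ with $a=\rho\ln(1/u)\in[0,1]$. For $u<1/N$ it holds because η increases on $[0,1/e]$. Summing over the $2n$ numbers $y_t$ and $1-y_t$ gives $H(y)\le2\Lambda\tau+\Lambda\le5\ell\Lambda$. □

The next result gives a short list of binary vectors whose removal from the cube enforces $f\ge0$ on P, with a slack that grows with the distance from the list. Its proof uses the maximum-entropy counting argument of [8].

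**Proposition 6.** *There is a set $W\subseteq\{0,1\}^n$ with $|W|\le N^{20\ell}$ such that every $y\in P\cap\operatorname{conv}(\{0,1\}^n\setminus W)$ satisfies $f(y)>1$ and*

$$f(y)\ge\frac{\|y-w\|_1}{4H_0}\qquad\text{for all }w\in W.$$

*Proof.* Let $y^*$ maximize H over $K=\{y\in P:f(y)\le1\}$, and let $I=\{t:0<y^*_t<1\}$. Every $y\in K$ agrees with $y^*$ outside I, since otherwise H would have derivative $+\infty$ at $y^*$ in the direction $y-y^*$. Consider the tangent function

$$\omega(y)=\sum_{t\in I}\Big(y_t\ln\frac1{y^*_t}+(1-y_t)\ln\frac1{1-y^*_t}\Big).$$

By optimality and Proposition 5, $\omega(y)\le\omega(y^*)=H(y^*)\le H_0$ on K. Thus K lies in

$$C=\{y\in[0,1]^n:\ y_t=y^*_t\text{ for }t\notin I,\ \ \omega(y)\le H_0\}.$$

Let $W=C\cap\{0,1\}^n$. The numbers $e^{-\omega(v)}$ sum to 1 over the binary vectors v that agree with $y^*$ outside I. Hence $|W|\le e^{H_0}=N^{20\ell}$.

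The set C is cut from a face of the cube by one inequality. A convex combination of binary vectors that lies in C must therefore use an element of W. So any y as in the statement lies outside K, that is, $f(y)>1$.

Since $\ln(1/u)\ge1-u$, every $y'\in C$ satisfies

$$\|y'-y^*\|_1\le\sum_{t\in I}\big(y'_t(1-y^*_t)+(1-y'_t)y^*_t\big)\le\omega(y')\le H_0,$$

so C has diameter at most $2H_0$. The points z and $z+2(y-z)/(f(y)+1)$ both belong to K, which gives $\|y-z\|_1\le H_0(f(y)+1)$. For $w\in W$ we conclude that

$$\|y-w\|_1\le H_0(f(y)+1)+2H_0\le4H_0f(y).\qquad\square$$

Some bound on the edges is needed for such a list to exist.

**Example 1.** *Let P be the segment from $\mathbf 0$ to $\mathbf 1$ and let $f(y)=y_1-1$, so that $k=1$. The midpoint of P has $f<0$ and is the average of any two antipodal binary vectors. Hence W would need at least $2^{n-1}$ elements.*

## 3 The case of a single row

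Let $S\subseteq V\subseteq\{0,1\}^n$. We say that S is *k-dense in V* if every linear inequality valid for S is violated by at most k elements of V. A formula φ *decides S within V* if $S=\{v\in V:\varphi(v)=1\}$. This section proves the following.

**Theorem 7.** *Let $P\subseteq[0,1]^n$ be ℓ-short with vertex set V, and let $k\ge1$. If S is k-dense in V and is decided within V by φ, then*

$$\operatorname{xc}(\operatorname{conv}(S))\le|\varphi|\,(3kn)^{\mathcal O(\ell)}\,(\operatorname{xc}(P)+1).$$

**Remark 8.** *When P is the cube, S meets every face of dimension greater than $\log_2k$. Iterating φ as in [11] then gives a formulation whose size grows as $|\varphi|^{\mathcal O(\log k)}$. Here φ is applied only once.*

We use two kinds of checksums. For a prime p and $\gamma\in\mathbb F_p$, define

$$h_\gamma(v)=\sum_{t=1}^nv_t\gamma^{t-1}\qquad(v\in\mathbb F_p^n).$$

Two distinct vectors have equal checksums for fewer than n values of γ. Hence, if $p>n\kappa^2$, some $h_\gamma$ is injective on any given set of at most κ vectors.

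The second kind is less accurate, but linear constraints can certify its accuracy. We obtain it by following the proof of the Schwartz–Zippel lemma [20] with locally consistent distributions, in the manner of linear programming decoding [10]. Keep $N,\Lambda,H_0$ as in Section 2, and let $\beta=1/(4H_0+1)$.

**Proposition 9.** *There are a prime q, an indexed family $\mathcal G$ of linear forms on $\mathbb F_q^n$, and polyhedral cones $C_{t,\varepsilon}\subseteq\mathbb R_+^{\mathcal G\times\mathbb F_q}$, for $1\le t\le n$ and $\varepsilon\in\{0,1\}$, with the following properties.*

*(i) If v is binary and $v_t=\varepsilon$, then the incidence vector of $\{(g,g(v)):g\in\mathcal G\}$ lies in $C_{t,\varepsilon}$.*

*(ii) If w is binary and $w_t\ne\varepsilon$, then $\sum_g\zeta_{g,g(w)}\le\beta\sum_{g,b}\zeta_{g,b}$ for all $\zeta\in C_{t,\varepsilon}$.*

*(iii) The numbers q, $|\mathcal G|$ and $\operatorname{xc}(C_{t,\varepsilon})$ are at most $N^{\mathcal O(\ell)}$.*

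*Proof.* Let $d=\lceil\sqrt\Lambda\rceil\ge2$ and $r=\lceil\Lambda/\ln d\rceil$, so that $d^r\ge n$. Let q be the least prime with $q\ge rd/\beta$. Padding vectors with zeros, we index the coordinates by the strings in $\{0,\dots,d-1\}^r$.

For $0\le j\le r$ and strings $\alpha\in\mathbb F_q^j$ and $u\in\{0,\dots,d-1\}^{r-j}$, define linear forms by

$$g_{\varnothing,u}(v)=v_u,\qquad g_{\alpha a,u}(v)=\sum_{i=0}^{d-1}a^i\,g_{\alpha,iu}(v),$$

where $\alpha a$ and $iu$ denote concatenation. The family $\mathcal G$ consists of the forms $g_{\alpha,\varnothing}$ with $\alpha\in\mathbb F_q^r$.

For each form $g_{\alpha,u}$, introduce variables describing a nonnegative measure $\zeta_{\alpha,u}$ on $\mathbb F_q$. For each pair $(\alpha,u)$ of total length $r-1$, introduce a nonnegative measure $\theta_{\alpha,u}$ on the polynomials over $\mathbb F_q$ of degree less than d. We impose these linear equations:

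- all the measures have the same total mass M;
- the image of $\theta_{\alpha,u}$ under the i-th coefficient is $\zeta_{\alpha,iu}$;
- the image of $\theta_{\alpha,u}$ under evaluation at a is $\zeta_{\alpha a,u}$;
- $\zeta_{\varnothing,t}$ is concentrated on ε.

Let $C_{t,\varepsilon}$ be the projection onto the measures $\zeta_{\alpha,\varnothing}$. Point masses give (i).

For (ii), let $\delta_{\alpha,u}$ be the mass of $\zeta_{\alpha,u}$ outside $g_{\alpha,u}(w)$. For each i, the measure $\theta_{\alpha,u}$ puts mass at least $\delta_{\alpha,iu}$ on polynomials other than the one with coefficients $g_{\alpha,0u}(w),\dots,g_{\alpha,(d-1)u}(w)$. Each of them agrees with that polynomial at fewer than d points. Therefore

$$\frac1q\sum_{a\in\mathbb F_q}\delta_{\alpha a,u}\ge\Big(1-\frac dq\Big)\delta_{\alpha,iu}.$$

Start from $\delta_{\varnothing,t}=M$ and remove the r digits of t one at a time. The average of $\delta_{\alpha,\varnothing}$ is then at least $(1-d/q)^rM\ge(1-\beta)M$, which is (ii).

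For (iii), there are at most $(r+1)(qd)^r(q+q^d)$ variables. Since $\ln q=\mathcal O(\ln\ell+\ln d)$, both $r\ln(qd)$ and $d\ln q$ are $\mathcal O(\ell\Lambda)$. □

We can now write down the formulation. Let p be the least prime greater than $nN^{40\ell}$. For $\gamma,a\in\mathbb F_p$, $g\in\mathcal G$ and $b\in\mathbb F_q$, let

$$B^{g,b}_{\gamma,a}=\operatorname{conv}\{v\in\{0,1\}^n:\ h_\gamma(v)=a,\ g(v)=b\}.$$

These vectors correspond to paths in a layered network that records the two partial sums. Hence $\operatorname{xc}(B^{g,b}_{\gamma,a})\le2npq$. Let $Q_{\gamma,a}$ be the set of y for which the following system has a solution.

- For $g\in\mathcal G$:
$$\sum_b\lambda^{g,b}=1,\qquad\sum_bY^{g,b}=y.\tag{1}$$

- For $g\in\mathcal G$ and $b\in\mathbb F_q$:
$$\lambda^{g,b}\ge0,\qquad Y^{g,b}\in\lambda^{g,b}\big(P\cap B^{g,b}_{\gamma,a}\big),\tag{2}$$
with both variables fixed to zero if the intersection is empty.

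- For $1\le t\le n$:
$$\big(Y^{g,b}_t\big)_{g,b}\in C_{t,1},\qquad\big(\lambda^{g,b}-Y^{g,b}_t\big)_{g,b}\in C_{t,0}.\tag{3}$$

*Proof of Theorem 7.* We claim that

$$\operatorname{conv}(S)=\bigcap_{\gamma\in\mathbb F_p}\operatorname{conv}\bigcup_{a\in\mathbb F_p}\varphi(Q_{\gamma,a}).\tag{4}$$

The bound then follows from Propositions 2, 3 and 9(iii).

Let $v\in V$ and $a=h_\gamma(v)$. Set $\lambda^{g,b}=1$ if $g(v)=b$ and $\lambda^{g,b}=0$ otherwise, and set $Y^{g,b}=\lambda^{g,b}v$. By Proposition 9(i), this solves (1)–(3) with $y=v$. So the right-hand side of (4) contains S.

Conversely, let f be affine and nonnegative on S. We show that $f\ge0$ on the right-hand side. That set lies in P, so we may assume that f takes a negative value on P, and scale its minimum to −1. By density, Proposition 6 applies and gives a set W. Choose γ so that $h_\gamma$ is injective on W.

It suffices to prove that $f\ge0$ on $\varphi(Q_{\gamma,a})$ for each a. Given a solution of (1)–(3), write $y^{g,b}=Y^{g,b}/\lambda^{g,b}$ whenever $\lambda^{g,b}>0$. There are three cases.

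- *No element of W has checksum a.* Every $y^{g,b}$ lies in $P\cap\operatorname{conv}(\{0,1\}^n\setminus W)$, so $f(y^{g,b})>1$. By (1), $f>1$ on $Q_{\gamma,a}$.

- *The element $w\in W$ has checksum a, and $\varphi(w)=0$.* Suppose that $y\in Q_{\gamma,a}$ and $y_t=1-w_t$. Then every $y^{g,b}$ is a convex combination of binary vectors with checksum a and t-th coordinate $1-w_t$. None of these is in W, so $f(y)>1$ as before. Proposition 3 extends this to $\varphi(Q_{\gamma,a})$.

- *The element $w\in W$ has checksum a, and $\varphi(w)=1$.* Then
$$f(y')\ge-\|y'-w\|_1\qquad\text{for all }y'\in P.\tag{5}$$
Indeed, both sides are affine on the cube. At a vertex other than w, (5) follows from $f\ge-1$. If w is a vertex, then $w\in S$ and $f(w)\ge0$.

  For $y\in Q_{\gamma,a}$, put
$$\Delta^{g,b}=\sum_{t:\,w_t=0}Y^{g,b}_t+\sum_{t:\,w_t=1}\big(\lambda^{g,b}-Y^{g,b}_t\big),\qquad\Delta=\sum_{g,b}\Delta^{g,b}.$$
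Thus $\Delta^{g,b}=\lambda^{g,b}\|y^{g,b}-w\|_1$. By (3) and Proposition 9(ii), $\sum_g\Delta^{g,g(w)}\le\beta\Delta$.

  If $b\ne g(w)$, no vertex of $B^{g,b}_{\gamma,a}$ lies in W, so Proposition 6 gives $\lambda^{g,b}f(y^{g,b})\ge\Delta^{g,b}/(4H_0)$. If $b=g(w)$, then (5) gives $\lambda^{g,b}f(y^{g,b})\ge-\Delta^{g,b}$. Summing over g and b, we obtain
$$|\mathcal G|\,f(y)\ge\frac{(1-\beta)\Delta}{4H_0}-\beta\Delta=0.\qquad\square$$

## 4 The case of distinct rows

For 0/1 polytopes $P_1,\dots,P_m\subseteq\mathbb R^n$ with vertex sets $V_1,\dots,V_m$, let D be the set of matrices with pairwise distinct rows $x_i\in V_i$.

**Theorem 10.** *If $P_1,\dots,P_m$ are ℓ-short, then*

$$\operatorname{xc}(\operatorname{conv}(D))\le(2mn)^{\mathcal O(\ell)}\sum_{i=1}^m(\operatorname{xc}(P_i)+1).$$

**Corollary 11.** *For every positive integer u, the convex hull of the $m\times n$ matrices with entries in $\{0,\dots,u\}$ and distinct rows has extension complexity $(2mn)^{\mathcal O(1)}$. The bound does not depend on u.*

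To apply Theorem 7, we need labels whose classes are dense and have small formulas. We use two standard facts.

First, at most $2^{n^2+1}$ subsets of $\{0,1\}^n$ are cut out by open halfspaces [9]. Second, a Boolean circuit of fan-in two and depth d unfolds into a formula with at most $2^d$ leaves. Adding a list of integers, comparing two integers, and counting ones all have circuits of depth logarithmic in the input length [22].

The following construction, a sum of random tables, is in the style of Siegel [21].

**Proposition 12.** *Let $k\ge1$ and let s be a power of two. There is a random map $F:\{0,1\}^n\to\{0,\dots,s-1\}$ whose values at any k distinct points are independent and uniform, and each of whose output bits always has a circuit of depth $\mathcal O(\log(2kn))$.*

*Proof.* Let p be the least prime greater than $nk^2$. Draw independent uniform tables $R_\gamma:\mathbb F_p\to\{0,\dots,s-1\}$ for $\gamma\in\mathbb F_p$. Let $F(v)$ be the bitwise sum modulo 2 of the values $R_\gamma(h_\gamma(v))$.

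On any k points, some $h_\gamma$ is injective. Conditioned on all the other tables, the values of F at these points are independent and uniform.

The integer $\sum_tv_t(\gamma^{t-1}\bmod p)$ has $\mathcal O(\log p)$ bits and is computed in depth $\mathcal O(\log p)$. Any function of these bits needs additional depth $\mathcal O(\log p)$, and so does the sum over γ. □

The maps $G_{j'}$ in the next statement are included for use in Section 5.

**Proposition 13.** *Let $P_1,\dots,P_m$ be ℓ-short and let $\kappa\ge m$. Put $M=mn+2$ and $M'=\kappa n+2$. There are $s\le2\kappa^2$ and maps $F_1,\dots,F_M,G_1,\dots,G_{M'}$ from $\{0,1\}^n$ to $\{0,\dots,s-1\}$ with the following properties.*

*(i) Some $F_j$ is injective on any given set of at most m vectors, and some $G_{j'}$ is injective on any given set of at most κ vectors.*

*(ii) Every output bit of these maps has a circuit of depth $\mathcal O(\log(2\kappa n))$.*

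*(iii) For all $i,j,j',a,b$, the convex hull of $\{v\in V_i:F_j(v)=a,\ G_{j'}(v)=b\}$ has extension complexity at most $(2\kappa n)^{\mathcal O(\ell)}(\operatorname{xc}(P_i)+1)$.*

*Proof.* Let s be the least power of two with $s\ge\max\{\kappa^2,2\}$. Put $J=mMM's^2\,2^{n^2+1}$ and $k=\lceil s^2\ln(4J)\rceil$, so that $2\le k\le(2\kappa n)^{\mathcal O(1)}$. Draw the maps independently as in Proposition 12. Then (ii) holds.

Each map is injective on a given set of at most κ vectors with probability at least 1/2. There are at most $2^{mn}$ nonempty sets of at most m vectors, and at most $2^{\kappa n}$ of at most κ vectors. So (i) fails with probability at most $1/4+1/4$.

Fix a set as in (iii) and an open halfspace containing more than k elements of $V_i$. The set misses the halfspace with probability at most $(1-s^{-2})^k\le1/(4J)$. There are at most J such events. Hence, with probability at least 1/4, property (i) holds and each set in (iii) is k-dense in its $V_i$.

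By (ii), these sets are decided by formulas of size $(2\kappa n)^{\mathcal O(1)}$. Theorem 7 gives (iii). □

*Proof of Theorem 10.* Apply Proposition 13 with $\kappa=m$. Let $D_j$ be the set of matrices in D whose rows have distinct labels under $F_j$. By (i), $D=\bigcup_jD_j$.

Fix j. The polytope $\operatorname{conv}\{v\in V_i:F_j(v)=a\}$ is the convex hull of s polytopes from (iii). Let $K_{ia}$ be its copy in row i, with zeros in the other rows. Consider the assignment polytope

$$B=\Big\{\lambda\in\mathbb R_+^{m\times s}:\ \sum_a\lambda_{ia}=1\text{ for all }i,\ \ \sum_i\lambda_{ia}\le1\text{ for all }a\Big\},$$

omitting the pairs $(i,a)$ with $K_{ia}=\varnothing$. Proposition 2 applied to B and the $K_{ia}$ describes $\operatorname{conv}(D_j)$. Taking the convex hull of the union over j completes the proof. □

*Proof of Corollary 11.* Suppose that an entry of a feasible matrix lies between m and $u-m$. At least one of the next m larger values keeps its row different from the other $m-1$ rows, and so does one of the next m smaller values. The matrix is then not a vertex.

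Thus all entries of vertices lie in a fixed set of at most $2m$ values. Encode these values by unit vectors. Rows become vertices of a product of n simplices, which is 2-short and is described by at most $2mn$ variables and inequalities. Theorem 10 applies, and decoding is linear. □

## 5 The case of ordered rows

Let P have vertex set V. In this section, $\mathcal X$ denotes either the set of all $m\times n$ matrices with rows in V, or the subset of those with distinct rows. An *orbit* is the set of row permutations of a matrix in $\mathcal X$.

**Theorem 14.** *If P is ℓ-short, then there is a set $S\subseteq\mathcal X$ containing exactly one matrix of each orbit such that*

$$\operatorname{xc}(\operatorname{conv}(S))\le(2mn)^{\mathcal O(\ell)}(\operatorname{xc}(P)+1).$$

**Theorem 15.** *For every numbering of the edges of $K_\nu$, the convex hull of the triples of spanning trees with $x_1\prec x_2\prec x_3$ has extension complexity $2^{\Omega(\sqrt\nu)}$. The same holds with $\preceq$ in place of $\prec$.*

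For Theorem 14, we sort the rows by their labels, which leaves few candidates in each orbit. Another hash function then selects one candidate.

Let $M=mn+2$, let $s_0$ be the least power of two with $s_0\ge2M$, and put

$$k_0=2s_0\big((mn)^2+1\big),\qquad k=Mk_0,\qquad\kappa=mk.$$

Take the maps $F_j,G_{j'}$ of Proposition 13 for this κ and $P_1=\dots=P_m=P$. Define

$$T_j=\{x\in\mathcal X:\ F_j(x_i)<F_j(x_{i+1})\text{ or }x_i=x_{i+1},\text{ for each }i<m\},\qquad T=\bigcup_{j=1}^MT_j.$$

An orbit has exactly one matrix in $T_j$ if $F_j$ is injective on its set of rows, and none otherwise. So every orbit has between 1 and M matrices in T.

**Proposition 16.** *There is a set $S\subseteq T$ with exactly one matrix of each orbit that is k-dense in T and is decided within T by a formula of size $(2mn)^{\mathcal O(1)}$.*

*Proof.* Draw $Z:\{0,1\}^{mn}\to\{0,\dots,s_0-1\}$ from Proposition 12, with independence k. From each orbit, put into S the matrix $x\in T$ for which the pair $(Z(x),x)$ is lexicographically least.

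An open halfspace with more than k elements of T contains $k_0$ of them from different orbits. Such an element belongs to S if Z vanishes on it and on no other element of T in its orbit. This event has probability at least $(1-M/s_0)/s_0\ge1/(2s_0)$.

The $k_0$ events depend on disjoint sets of values of Z, at most k values in total, so they are independent. Hence S misses the halfspace with probability at most $e^{-((mn)^2+1)}$. There are at most $2^{(mn)^2+1}$ halfspaces to consider, so S is k-dense in T for some Z. Fix this Z.

To decide whether $x\in T$ lies in S, perform the following steps for all j in parallel.

1. Compute the labels $F_j(x_i)$, and test whether rows with equal labels are equal.
2. Sort the rows by label, breaking ties by index, to obtain a matrix $x'$. The position of a row is found by counting the rows that precede it.
3. If the test succeeded, check that $(Z(x),x)\preceq(Z(x'),x')$.

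Accept if no check fails. Each step has depth $\mathcal O(\log(2mn))$, which gives the formula. □

Let p be the least prime greater than $\max\{s,mk^2\}$. For $1\le j'\le M'$ and $\gamma,c\in\mathbb F_p$, define

$$\chi_{j',\gamma}(x)=\sum_{i=1}^mG_{j'}(x_i)\gamma^{i-1}\in\mathbb F_p,\qquad T^{j',\gamma}_{j,c}=\{x\in T_j:\ \chi_{j',\gamma}(x)=c\}.$$

**Proposition 17.** *Each polytope $\operatorname{conv}(T^{j',\gamma}_{j,c})$ has extension complexity at most $(2mn)^{\mathcal O(\ell)}(\operatorname{xc}(P)+1)$.*

*Proof.* We use a dynamic program. The state $(i,a,e)$ means that i rows have been placed, the last has label a under $F_j$, and the partial checksum is e. The initial state is $(0,-1,0)$, and the final states are the $(m,a,c)$.

For $i'>i$, $a'>a$ and $0\le b<s$, there is an arc

$$(i,a,e)\longrightarrow\Big(i',\,a',\ e+b\sum_{h=i+1}^{i'}\gamma^{h-1}\Big).$$

If the rows must be distinct, we allow only $i'=i+1$. To this arc we attach the polytope of matrices whose rows $i+1,\dots,i'$ all equal one point of

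$$\operatorname{conv}\{v\in V:\ F_j(v)=a',\ G_{j'}(v)=b\}$$

and whose other rows are zero. Arcs with an empty polytope are deleted.

The elements of $T^{j',\gamma}_{j,c}$ are exactly the sums obtained by choosing a path from the initial state to a final state, and one vertex of the polytope on each of its arcs. The network is acyclic and has $(2mn)^{\mathcal O(1)}$ arcs. Apply Proposition 2 to its path polytope, together with Proposition 13(iii). □

*Proof of Theorem 14.* Let S and its formula φ be given by Proposition 16. By Propositions 2, 3 and 17, it is enough to show that

$$\operatorname{conv}(S)=\bigcap_{j',\gamma}\operatorname{conv}\bigcup_{j,c}\varphi\big(\operatorname{conv}(T^{j',\gamma}_{j,c})\big).\tag{6}$$

The right-hand side contains S by Proposition 3.

Conversely, take an inequality valid for S, and let L be the set of matrices in T that violate it. Then $|L|\le k$, so these matrices have at most κ rows altogether. Choose $j'$ so that $G_{j'}$ is injective on the set of these rows. Distinct matrices of L then have distinct label vectors in $\mathbb F_p^m$. Since $p>mk^2$, we can choose γ so that $\chi_{j',\gamma}$ is injective on L.

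Each set $T^{j',\gamma}_{j,c}$ now contains at most one element of L. If it contains none, the inequality is valid for its convex hull. If it contains $w\in L$, then $w\in T\setminus S$ and so $\varphi(w)=0$. The inequality is valid on every face of the convex hull that excludes w, and Proposition 3 makes it valid for $\varphi(\operatorname{conv}(T^{j',\gamma}_{j,c}))$. This proves (6). □

It remains to show that the lexicographic order is expensive. The reason is that it makes the equality of prefixes a face.

*Proof of Theorem 15.* Let $r=\lfloor\sqrt{\nu/60}\rfloor$, and assume $r\ge4$. Let A be the set of arcs $(a,b)$ on $\{1,\dots,r\}$ with $a\ne b$, $a\ne r$ and $b\ne1$. Define three multigraphs on these nodes, each with edge set A:

- in $\Gamma_1$, the arc $(a,b)$ joins a and $a+1$;
- in $\Gamma_2$, it joins $b-1$ and b;
- in $\Gamma_3$, it joins a and b.

A common spanning tree has one arc leaving each $a\ne r$, has one arc entering each $b\ne1$, and is connected in $\Gamma_3$. So the common spanning trees are the directed Hamiltonian paths from 1 to r. Their convex hull Π projects onto the traveling salesman polytope on $r-1$ nodes, which has extension complexity $2^{\Omega(r)}$ [19]. We exhibit Π as a face.

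Give each element of A two private endpoints. For $i=1,2,3$, add a forest $R_i$ of new edges whose components are the groups of endpoints that coincide in $\Gamma_i$. The resulting loopless multigraph $\Gamma^*$ has at most $7r^2$ edges. For $I\subseteq A$, the set $I\cup R_i$ is a spanning tree of $\Gamma^*$ exactly when I is a spanning tree of $\Gamma_i$.

Represent the edges of $\Gamma^*$ by a matching in $K_\nu$, taking those of A from the first half of the numbering and the others from the second half. This can be done greedily. Indeed, the matching uses at most $14r^2\le7\nu/30$ nodes, and these meet fewer than $\lfloor\nu(\nu-1)/4\rfloor$ edges.

Let $R_0$ be a forest in $K_\nu$ whose components are the groups of nodes representing the same node of $\Gamma^*$, with all unused nodes added to one group. Contracting $R_0$ turns the matching into $\Gamma^*$. The forests $R_1,R_2,R_3$ are nonempty and disjoint, so after renumbering their incidence vectors satisfy $R_1\prec R_2\prec R_3$.

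Consider the face on which row i equals $R_0\cup R_i$ outside A. Its vertices are given by spanning trees $I_i$ of $\Gamma_i$. The edges of A precede those of $R_1\cup R_2\cup R_3$, so the order constraint, strict or not, is equivalent to $I_1\preceq I_2\preceq I_3$.

Write $x_i^t$ for the entry in row i and column t. On this face, the inequality

$$\sum_{t\in A}2^{-t}(x_3^t-x_1^t)\ge0$$

is valid, and it is tight exactly when $I_1=I_2=I_3$. The face that it defines is affinely isomorphic to Π. □
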